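# Why the MMD Power Criterion Has No Unbiased Estimator: A Proof by Signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the result of Deka and Sutherland (2023) that the ratio of the squared maximum mean discrepancy (MMD) to the standard deviation of its $U$-statistic estimator cannot be estimated without bias. Along a line of mixtures, the variance is a polynomial that tends to $-\infty$, whereas an unbiased estimator would force this polynomial to be nonnegative everywhere. The argument needs no mean embeddings, covariance operators, closed-form variance, or case analysis. It also avoids an incorrect degree count in the original proof.

## 1 INTRODUCTION

Kernel two-sample tests are widely used to compare complex distributions, and their success depends heavily on the kernel. A standard way to choose one is to maximize an estimate of the signal-to-noise ratio $J=\mathrm{MMD}^2/\sqrt{V_m}$, where $V_m$ is the variance of the test statistic (Sutherland et al., 2017; Liu et al., 2020). Both $\mathrm{MMD}^2$ and $V_m$ have unbiased estimators, so one might hope that $J$ does too. Deka and Sutherland (2023, Proposition 1), who use $J$ to learn fair representations, state that it does not.

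Their starting point, and ours, is an observation of Bickel and Lehmann (1969): on data from a mixture, the expectation of an estimator is a polynomial in the mixture weight. The work lies in showing that $J$ is not such a polynomial. The original argument expands $V_m$ in terms of operators on a Hilbert space, extracts its cubic terms, and treats their possible cancellation separately. We instead continue the polynomials past the weights that give probability distributions, where the variance has the wrong sign.

Section 2 sets up the problem, and Section 3 gives the proof. We compare it with earlier work in Section 4 and illustrate it in Section 5.

## 2 PRELIMINARIES

### 2.1 THE MMD AND ITS POWER CRITERION

Fix a kernel $k$, and let $X_1,X_2,\ldots\sim\mathbb P$ and $Y_1,Y_2,\ldots\sim\mathbb Q$ all be independent. For $i\ne j$, put

$$H_{ij}=k(X_i,X_j)+k(Y_i,Y_j)-k(X_i,Y_j)-k(Y_i,X_j).$$

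The squared MMD (Gretton et al., 2012) is

$$\mathrm{MMD}^2(\mathbb P,\mathbb Q)=\mathbb E H_{ij}=\iint k\;\mathrm d(\mathbb P-\mathbb Q)\,\mathrm d(\mathbb P-\mathbb Q).\tag{1}$$

For $m\ge2$, the variance of its $U$-statistic estimator and the power criterion are

$$V_m(\mathbb P,\mathbb Q)=\operatorname{Var}\Bigg[\binom m2^{-1}\sum_{1\le i<j\le m}H_{ij}\Bigg],\qquad J(\mathbb P,\mathbb Q)=\frac{\mathrm{MMD}^2(\mathbb P,\mathbb Q)}{\sqrt{V_m(\mathbb P,\mathbb Q)}}.$$

As is implicit in the original statement, we consider distributions for which the integrals in (1) and the variance are finite. Finiteness of $V_m$ amounts to $\mathbb E H_{12}^2<\infty$ (Appendix A). For bounded kernels, all of this is automatic.

An *estimator* $\hat J$ is a measurable function of $X_1,\dots,X_{n_1},Y_1,\dots,Y_{n_2}$, where $n_1,n_2$ are finite and need not be related to $m$. It is *unbiased on* a class $\mathcal P$ if $\mathbb E\hat J=J(\mathbb P,\mathbb Q)$ for all $\mathbb P,\mathbb Q\in\mathcal P$ with $V_m(\mathbb P,\mathbb Q)>0$. We require nothing when $V_m=0$, so the result holds under any convention for that case.

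### 2.2 EXPECTATIONS UNDER MIXTURES

Let $\mathbb P_\alpha=(1-\alpha)\mathbb P_0+\alpha\mathbb P_1$, and hold $\mathbb Q$ fixed. If a statistic $f$ depends only on $X_1,\dots,X_r$ and the $Y$s, multiplying out the product measure $\mathbb P_\alpha^{\,r}$ gives

$$\mathbb E_{X_i\sim\mathbb P_\alpha}f=\sum_{e\in\{0,1\}^r}\alpha^{|e|}(1-\alpha)^{r-|e|}\;\mathbb E_{X_i\sim\mathbb P_{e_i}}f,\tag{2}$$

where $|e|=\sum_i e_i$. Thus *a statistic involving $r$ of the $X$s has an expectation that is a polynomial in $\alpha$ of degree at most $r$.* Integrability at a single $\alpha\in(0,1)$ suffices, since (2) applied to $|f|$ then shows that every expectation on the right is finite.

## 3 RULING OUT UNBIASED ESTIMATORS

### 3.1 THE SIGN ARGUMENT

The following is the proposition of Deka and Sutherland, who state it for $m>2$.

**Proposition 1.** *Fix a kernel $k$ and $m\ge2$. Suppose that $\mathcal P$ contains $\mathbb P_\alpha=(1-\alpha)\mathbb P_0+\alpha\mathbb P_1$ for all $\alpha\in[0,1]$, where $D=\mathrm{MMD}^2(\mathbb P_0,\mathbb P_1)>0$. Then $J$ has no estimator that is unbiased on $\mathcal P$.*

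*Proof.* Take $\mathbb P=\mathbb P_\alpha$ and $\mathbb Q=\mathbb P_0$, with $\alpha\in(0,1)$. Since $\mathbb P_\alpha-\mathbb P_0=\alpha(\mathbb P_1-\mathbb P_0)$, (1) gives $\mathbb E H_{ij}=\mathrm{MMD}^2(\mathbb P_\alpha,\mathbb P_0)=D\alpha^2$.

Write the variance as a sum of covariances. Terms $H_{ij}$ and $H_{i'j'}$ with no common index are independent, so

$$V(\alpha):=V_m(\mathbb P_\alpha,\mathbb P_0)=\binom m2^{-2}\sum_{\substack{i<j,\ i'<j'\\ \{i,j\}\cap\{i',j'\}\ne\emptyset}}\Big(\mathbb E[H_{ij}H_{i'j'}]-D^2\alpha^4\Big).\tag{3}$$

Each product $H_{ij}H_{i'j'}$ here involves at most three of the $X$s, so by (2) its expectation has degree at most three. Hence $V$ is a quartic polynomial with negative leading coefficient.

If $\hat J$ were unbiased, then $R(\alpha)=\mathbb E\hat J$, a polynomial by (2), would satisfy

$$R(\alpha)^2\,V(\alpha)=D^2\alpha^4\tag{4}$$

at every $\alpha\in(0,1)$ other than the finitely many zeros of $V$. Both sides are polynomials, so (4) would hold for all real $\alpha$. But for large $\alpha$, the left side is at most zero and the right side is positive. $\square$

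Only the polynomials are evaluated at large $\alpha$. Every expectation in the proof is taken under probability distributions in $\mathcal P$.

### 3.2 OTHER VERSIONS OF THE CRITERION

The same proof covers three variants of $J$.

**ANY FIXED SECOND DISTRIBUTION.** For any $\mathbb Q$, even one known to the estimator, (1) shows that $\theta(\alpha)=\mathrm{MMD}^2(\mathbb P_\alpha,\mathbb Q)$ is a quadratic with leading coefficient $D$. Replace $D^2\alpha^4$ by $\theta(\alpha)^2$ in (3) and (4).

**ASYMPTOTIC VARIANCE.** Liu et al. (2020) use $4\operatorname{Cov}(H_{12},H_{13})$ in place of $V_m$. This is four times a summand of the form in (3), so it is again a quartic with negative leading coefficient.

**REGULARIZED VARIANCE.** Adding a positive constant to either variance leaves its leading coefficient unchanged.

Appendix B extends the conclusion to the asymptotic power of a block test, which is the quantity that Deka and Sutherland optimize.

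## 4 RELATED WORK

Restricting an estimation problem to a line of mixtures, as in (2), is the method of Bickel and Lehmann (1969). Bińkowski et al. (2018) used it to rule out unbiased estimators of distances between distributions, including the Fréchet Inception Distance. Discarding disjoint index pairs, as in (3), is the first step of Hoeffding's (1948) calculation of the variance of a $U$-statistic. Our contribution is to apply (2) to the remaining terms as well as to the estimator, and to finish by comparing signs.

The closest work, and the only earlier argument for Proposition 1 that we know of, is Appendix A of Deka and Sutherland (2023). It imports a twelve-term variance formula from Sutherland and Deka (2022), computes the $\alpha^3$ coefficients of two terms, and changes $\mathbb Q$ if these cancel. It concludes because a quadratic divided by the square root of a cubic is not a polynomial.

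The variance, however, is never cubic. With $\mu_\alpha$ the mean embedding of $\mathbb P_\alpha$, the imported formula contains $-(2m-3)\langle\mu_\alpha,\mu_\alpha\rangle^2$. This is transcribed as $-(2m-3)\lVert\mu_\alpha\rVert^2$, which loses the quartic term. Once that term is restored, degrees alone give no contradiction, since a quadratic divided by the square root of a quartic can be constant. Our proof shows that the proposition is nevertheless true.

More recently, Wei et al. (2026) obtained a much more compact expression for $V_m$ using centered covariance operators, and Zhong et al. (2026) studied unbiased variance estimation with unequal sample sizes. The leading coefficient of $V$ could also be extracted from the formula of Wei et al. That route requires deriving the formula and expanding its operators along the mixture, and counting indices in (3) replaces both steps.

## 5 AN EXAMPLE

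Let $k(x,y)=xy$ and $m=3$, and let $\mathbb P_0,\mathbb P_1$ be point masses at $0$ and $1$. With $\mathbb Q=\mathbb P_0$, we have $H_{ij}=X_iX_j$ for independent Bernoulli$(\alpha)$ variables $X_i$. Of the nine terms in (3), three equal $\alpha^2-\alpha^4$ and six equal $\alpha^3-\alpha^4$. Therefore

$$V(\alpha)=\tfrac13\alpha^2+\tfrac23\alpha^3-\alpha^4=\tfrac13\alpha^2(1-\alpha)(1+3\alpha).$$

This has degree four and is negative for every $\alpha>1$. At $\alpha=2$, (4) would require $R(2)^2=-12/7$.

## 6 CONCLUSION

We showed that the MMD power criterion has no unbiased estimator by counting sample points: two overlapping terms of the $U$-statistic involve at most three, while the product of their means has degree four. The variance polynomial therefore eventually becomes negative, which is incompatible with unbiased estimation. The argument says nothing about the size of the bias, and sharp lower bounds on it would be a natural next step.

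## A Moments for unbounded kernels

We check the standard fact that $V_m<\infty$ implies $\mathbb E H_{12}^2<\infty$, so that (3) needs no extra assumption. The converse is immediate.

Let $Z_i=(X_i,Y_i)$, $S=\sum_{i<j}H_{ij}$, and $g(Z_1)=\mathbb E[H_{12}\mid Z_1]$. Then

$$\mathbb E[S\mid Z_1]=(m-1)g(Z_1)+\text{const},$$

$$\mathbb E[S\mid Z_1,Z_2]=H_{12}+(m-2)\big(g(Z_1)+g(Z_2)\big)+\text{const}.$$

If $S$ is square-integrable, so are its conditional expectations. The first identity then shows that $g(Z_1)$ is square-integrable, and the second that $H_{12}$ is.

## B The asymptotic power of a block test

This appendix is not needed for Proposition 1. A test with $b$ blocks of size $m$ has asymptotic power $\rho=\Phi(\sqrt b\,J-t)$, where $\Phi$ is the standard normal CDF and $1-\Phi(t)$ is the level of the test (Deka and Sutherland, 2023, Section 3.1). Every level other than $1/2$ has $t\ne0$.

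**Proposition 2.** *In the setting of Proposition 1, let $b>0$ and $t\ne0$. Then $\rho=\Phi(\sqrt b\,J-t)$ has no estimator that is unbiased on $\mathcal P$.*

*Proof.* Work on an open subinterval of $(0,1)$ where $V>0$, and write $J(\alpha)=D\alpha^2/\sqrt{V(\alpha)}$. The function $J$ is not rational, because the sign contradiction in (4) applies equally to a real rational function $R$. On the other hand, both $J^2$ and

$$L=\frac{J'}{J}=\frac2\alpha-\frac{V'}{2V}$$

are rational. Since $J$ is not constant, we can shrink the interval so that $L$ has no zeros.

If $\rho$ had an unbiased estimator, then $\rho(\alpha)$ would be a polynomial by (2). Taking the logarithmic derivative of $\rho'=\sqrt b\,LJ\,\Phi'(\sqrt b\,J-t)$ gives

$$\frac{\rho''}{\rho'}=\frac{L'}{L}+L-bLJ^2+t\sqrt b\,LJ.$$

Every term other than the last is rational. Dividing by $t\sqrt b\,L$ shows that $J$ is rational, a contradiction. $\square$
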